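# Trading Reward for Running Time in the Bi-Criteria Multiple Knapsack Problem with Grouped Items

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, a group earns its reward only if all of its items are packed. We ask how much time is saved by giving up a fraction $\delta$ of the optimal reward when capacities may be exceeded by $\beta$ times the largest capacity. For $0<\beta\le\delta<1$, we give a deterministic algorithm that runs in time $2^{\tilde O(1/\beta)}|I|^{O(1/\sqrt{\beta\delta})}$ on inputs of length $|I|$. Under the Satisfiability Hypothesis, the square root cannot be replaced by a smaller power when $\delta$ is constant or $\delta=\beta^a$ for a fixed rational $a\in(0,1]$, even if a factor $2^{\mathrm{poly}(1/\beta)}$ is allowed. For equal capacities, we obtain $2/3$ of the optimal reward in time $f(\beta)|I|^{O(1)}$. Under the Parameterized Inapproximability Hypothesis, no larger constant is possible in such time, and for unequal capacities no positive constant is possible.

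## 1 Introduction

This paper concerns the *Multiple Knapsack Problem with Grouped Items* (GMKP). The items come in groups, and a group pays its reward once all of its items have been placed, possibly in different knapsacks. In the *bi-criteria* version (bi-GMKP) of Castillo-Zunino and Keskinocak (2020), an $(\alpha,\beta)$-approximation collects at least $\alpha$ times the optimal reward and exceeds no capacity by more than $\beta$ times the largest one. In their application to therapy scheduling, $\beta$ measures overtime.

Without extra capacity, GMKP has no constant-factor approximation unless P = NP. Constant factors are known for equal capacities when group weights are restricted (Chen and Zhang, 2018), and for related assignment problems (Adany et al., 2016; Kulik et al., 2019). For unrestricted groups, Castillo-Zunino and Keskinocak give a polynomial $(1,2)$-approximation and a pseudo-polynomial $(1,1/2)$-approximation. The latter improves to $(1,1/3)$ for equal capacities.

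All of their guarantees have $\alpha=1$. We ask what is gained by taking $\alpha=1-\delta<1$.

Standard tools suggest that little is gained. Rounding the weights as in Hochbaum and Shmoys (1987) leaves $d=\tilde O(1/\beta)$ weight classes, and tabulating the number of selected items in each class takes time $|I|^{O(d)}$. Group selection then resembles $d$-dimensional knapsack, for which the scheme of Bringmann et al. (2026) has an even larger exponent, of order $d/\delta$. The resource augmentation scheme of Brinkop et al. (2026) has a fixed exponent, but its error is proportional to the largest coefficient. Here that coefficient counts the items of a whole group.

We show that the gain is substantial.

- **A square-root law.** For $\delta\ge\beta$, exponent $O(1/\sqrt{\beta\delta})$ suffices (Theorem 1). In particular, giving up any fixed fraction of the reward brings the exponent down to $O(1/\sqrt\beta)$. Under the Satisfiability Hypothesis, the power $1/2$ is optimal along the curves $\delta=\delta_0\beta^a$ of Theorem 1, among algorithms whose remaining factor is $2^{\mathrm{poly}(1/\beta)}$.
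- **A threshold at $2/3$.** For equal capacities, $\alpha=2/3$ is attainable with an exponent independent of $\beta$ (Theorem 2). Under the Parameterized Inapproximability Hypothesis, this fails for every $\alpha>2/3$. For general capacities it then fails for every $\alpha>0$.

The main new ingredients are a decomposition of an optimal solution (Lemma 4), a doubling argument for equal capacities, and a reduction that places different constraints at different scales of item multiplicity (Lemma 7). Borrowed tools are credited where they appear.

Section 2 fixes notation, and Section 3 presents the steps shared by both algorithms. Section 4 treats general capacities, Section 5 treats equal capacities, and Section 6 concludes. The lower bounds are proved in Appendices A and B.

## 2 GMKP Definition and Notation

An instance $I$ has $m\ge2$ knapsacks with capacities $c_i>0$ and $n\ge2$ items with weights $0<w_j\le c_{\max}=\max_i c_i$. The items are partitioned into groups indexed by $K=\{1,\dots,k\}$, and group $l$ has reward $p_l>0$. All numbers are rational. A set of groups is *feasible* if its items can be assigned within the capacities. Let $S^*$ be a feasible set of maximum reward $v^*$.

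Outside the appendices we scale to $c_{\max}=1$. Given $\beta\in(0,1)$, put
$$D=\lceil10/\beta\rceil,\qquad \varepsilon=1/D.$$
An item is *small* if its weight is at most $\varepsilon$, and *large* otherwise. A knapsack that respects its capacity holds fewer than $D$ large items.

For $t=1,\dots,D-1$, *coarse class* $t$ consists of the weights in $(1-t\varepsilon,\,1-(t-1)\varepsilon]$. Heavier classes therefore come first. We split each coarse class $(r\varepsilon,(r+1)\varepsilon]$ into $\lceil D/r\rceil$ equal intervals, called *fine classes*. Two weights in one fine class differ by a factor of at most $1+\varepsilon$. There are $F=O(D\log D)$ fine classes.

**Table 1: Additive functions of a set $S$ of groups**

| Symbol | Meaning |
|---|---|
| $p(S)$, $w(S)$ | total reward and total weight |
| $s(S)$ | total weight of the small items |
| $n_t(S)$ | number of items in coarse class $t$ |
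| $A_t(S)$ | $n_1(S)+\dots+n_t(S)$ |
| $u_\tau(S)$, $1\le\tau\le F$ | number of items in fine class $\tau$ |
| $u_0(S)$ | $\sum_{l\in S}\lceil k\,s(l)/\varepsilon\rceil$ |

The *profile* $u(S)=(u_0(S),\dots,u_F(S))$ has $d=F+1$ integer coordinates, each at most $n^2$. If $Z$ has at most $k$ members, then $s(Z)\le\varepsilon u_0(Z)/k\le s(Z)+\varepsilon$. Hence
$$u_0(Y)\le(1+\varepsilon)u_0(Z)\quad\Longrightarrow\quad s(Y)\le(1+\varepsilon)s(Z)+2\varepsilon. \tag{1}$$
In running times we use $(\ln n)^x\le x^xn$, which follows from $\ln n\le xn^{1/x}$.

## 3 bi-GMKP Definition and Approximation Algorithms

The *overload* of an assignment is the maximum, over all knapsacks, of load minus capacity.

**Definition 1** (Castillo-Zunino and Keskinocak, 2020). An *$(\alpha,\beta)$-approximation algorithm* returns groups of total reward at least $\alpha v^*$ and assigns all their items with overload at most $\beta c_{\max}$.

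As in their paper, we separate the choice of groups from the placement of items. Our algorithms list candidate sets of groups and test each one.

**Group selection.** Two known tools generate the candidates. They are versions of the representative solutions and the slack-generating lemma of Bringmann et al. (2026); see also Chan (2018). We prove the forms we need.

**Lemma 1.** *Let $K'\subseteq K$. Let $a_1,\dots,a_r$ be additive functions with values in $\{0,\dots,n^2\}$, and let $\theta_1,\dots,\theta_r\in(0,1]$ be tolerances. For some $P=\prod_iO(\theta_i^{-1}\log^2n)$, one can compute in time $(P|I|)^{O(1)}$ a family of at most $P$ subsets of $K'$ in which every $T\subseteq K'$ has a* representative *$Y$ satisfying*
$$p(Y)\ge p(T),\qquad |a_i(Y)-a_i(T)|\le\theta_ia_i(T)\quad(1\le i\le r).$$

*Proof of Lemma 1:* Place the groups at the leaves of a binary tree of height at most $g=\lceil\log_2n\rceil$, and put $\mu_i=1+\theta_i/(2g)$. Call two sets equivalent if, for every $i$, their $a_i$-values are both zero or lie in the same interval $[\mu_i^j,\mu_i^{j+1})$. There are at most $P$ equivalence classes.

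Leaf $l$ stores $\emptyset$ and $\{l\}$. An internal node forms all unions of one stored set from each child and keeps a union of maximum reward in each class. By induction, every subset of the leaves below a node of height $j$ is matched by a stored set of no smaller reward whose $a_i$-values differ by factors of at most $\mu_i^j$. Finally, $\mu_i^g\le e^{\theta_i/2}\le1+\theta_i$. ∎

**Lemma 2.** *Let $Z\subseteq K$, let $a_1,\dots,a_r$ be nonnegative additive functions, and let $\theta\in[0,1]$. There are $R^-\subseteq R^+\subseteq Z$ such that $|R^+\setminus R^-|\le r$, $p(R^-)\le\theta p(Z)$, and $a_i(R^+)\ge\theta a_i(Z)$ for all $i$.*

*Proof of Lemma 2:* Minimize $\sum_lp_lx_l$ over $x\in[0,1]^Z$ subject to $\sum_la_i(l)x_l=\theta a_i(Z)$ for all $i$. The constant vector $\theta$ is feasible, and an optimal vertex has at most $r$ fractional coordinates. Take $R^-=\{l:x_l=1\}$ and $R^+=\{l:x_l>0\}$. ∎

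**Item assignment.** Call $S$ *nearly feasible* if its large items can be assigned with overload at most $3\varepsilon$ and $w(S)\le\sum_ic_i+5\varepsilon m$.

We use the scheme of Jansen et al. (2020). It approximates the minimum makespan on identical machines within a factor $1+\varepsilon$, in time $2^{O(D\log^4D)}$ plus a polynomial in the input length.

**Lemma 3.** *There is a procedure* Assign$(S)$, *running in time $2^{O(D\log^4D)}|I|^{O(1)}$, that either rejects $S$ or assigns its items with overload at most $\beta$. It never rejects a nearly feasible set.*

*Proof of Lemma 3:* Treat the items as jobs, and add a filler job of length $3-c_i\ge2$ for each knapsack. Run the scheme on $m$ machines, and accept if the makespan is at most $3+\beta<4$. Each machine then has exactly one filler, so the schedule gives the required assignment.

Suppose $S$ is nearly feasible. Start from the assignment of its large items, and add each small item to a knapsack minimizing load minus capacity. By averaging, this minimum is at most $5\varepsilon$. An assignment with overload at most $6\varepsilon$ therefore exists. The scheme returns makespan at most $(1+\varepsilon)(3+6\varepsilon)\le3+10\varepsilon\le3+\beta$. ∎

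**Hypotheses.** The guarantees of our algorithms are unconditional. Each lower bound uses one of the following assumptions. A *2-CSP* is a constraint satisfaction problem with two variables per constraint.

- *Satisfiability Hypothesis* (SH; Stearns and Hunt, 1990). For no constant $c>0$ can 3-SAT instances of length $\nu$ be decided in time $2^{O(\nu^{1-c})}$.
- *Parameterized Inapproximability Hypothesis* (PIH; Lokshtanov et al., 2020), in its algorithmic form. For some $\gamma>0$, no algorithm running in time $f(\kappa)$ times a polynomial distinguishes satisfiable 2-CSPs on $\kappa$ variables from those in which every assignment violates at least a $\gamma$ fraction of the constraints. The alphabet is part of the input, and each pair of variables has at most one constraint.

Throughout, $f$ denotes a computable function. Both hypotheses follow from the Exponential Time Hypothesis; for PIH, see Guruswami et al. (2024). We do not assume that stronger hypothesis, whose refutation has recently been claimed, as Bringmann et al. (2026) report.

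**Table 2: Summary of guarantees.** Each row has overload at most $\beta c_{\max}$. The last column describes the lower bounds of Theorems 1 and 2.

| Result | Capacities | $\alpha$ | Exponent of the input length | Tightness |
|---|---|---|---|---|
| Algorithm 1 | general | $1-\delta$, with $\delta\ge\beta$ | $O(1/\sqrt{\beta\delta})$ | power $1/2$, under SH |
| Algorithm 2 | equal | $2/3$ | $O(1)$ | ratio $2/3$, under PIH |

## 4 Batch Based Approximation Algorithm for bi-GMKP

A representative may contain more items of some class than the set it represents. We make room for this surplus by discarding part of the optimal solution. A discarded item leaves room for any lighter item, so the relevant quantities are the prefix counts $A_t$. The next lemma creates room in all prefixes at once.

**Lemma 4.** *Let $q,L\ge1$ and $W\ge2$ be integers with $W^L>n$. Every $S\subseteq K$ has a partition $S=H\cup R\cup T$ with*
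$$|H|\le qL,\qquad p(R)\le p(S)/q,\qquad A_t(T)\le qDW\,A_t(R)\quad\text{for all }t.$$

*Proof of Lemma 4:* We remove disjoint batches from $S$ in rounds $b=0,\dots,L-1$. In round $b$, a remaining group $l$ is eligible if $A_t(l)\ge W^b$ for some $t$. Its *entry index* is the least such $t$. The batch consists of $q$ eligible groups with the smallest entry indices, or of all eligible groups if there are fewer than $q$.

From each batch of size $q$, put a group of least reward into $R_1$. Put every other removed group into $H$, and let $U$ be the set of groups never removed. Then $|H|\le qL$ and $p(R_1)\le p(S\setminus U)/q$.

We claim that
$$A_t(l)\le W A_t(R_1)\qquad\text{for all }l\in U\text{ and all }t. \tag{2}$$
If $A_t(l)>0$, choose $b<L$ with $W^b\le A_t(l)<W^{b+1}$. Group $l$ was eligible in round $b$ and was passed over. That batch therefore had $q$ members, each with entry index at most $t$. One of them lies in $R_1$, so $A_t(R_1)\ge W^b$. This proves (2).

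Apply Lemma 2 to $U$ and $A_1,\dots,A_{D-1}$ with $\theta=1/q$. Set $R=R_1\cup R^-$ and $T=U\setminus R^-$. Then $p(R)\le p(S)/q$. By (2),
$$A_t(T)/q\le A_t(U)/q\le A_t(R^+)\le A_t(R^-)+(D-1)WA_t(R_1)\le DWA_t(R).\qquad∎$$

Guessing $H$ costs about $n^{qL}$. With $W\approx n^{1/L}$, representing $T$ accurately enough costs about $n^{D/L}$. The algorithm balances these two exponents.

> **Algorithm 1: Batch based approximation algorithm**
>
> **Input:** A bi-GMKP instance and $0<\beta\le\delta<1$.
> **Output:** A set of groups and an assignment of their items.
>
> *Group selection:*
> 1. Set $q=\lceil1/\delta\rceil$, $L=\lceil\sqrt{D/q}\,\rceil$, $W=\lfloor n^{1/L}\rfloor+1$, and $\rho=1/(qD^2W)$.
> 2. For each $H\subseteq K$ with $|H|\le qL$, apply Lemma 1 to $K\setminus H$. Use tolerance $\rho$ for each $n_t$ and tolerance $\varepsilon$ for each profile coordinate. List $H\cup Y$ for every $Y$ obtained.
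>
> *Item assignment:*
>
> 3. Run Assign on each listed set. Return an accepted set of maximum reward, with its assignment.

**Theorem 1.** *For $0<\beta\le\delta<1$, Algorithm 1* (i) *is a $(1-\delta,\beta)$-approximation algorithm, and* (ii) *runs in time*
$$2^{O(\beta^{-1}\log^4(2/\beta))}\,|I|^{O(1/\sqrt{\beta\delta})}.$$
(iii) *Fix rationals $a\in[0,1]$, $\delta_0\in(0,1)$, and $\eta>0$, and let $\delta=\delta_0\beta^a$. Under SH, no algorithm with input $(I,\beta)$ gives a $(1-\delta,\beta)$-approximation in time*
$$2^{\mathrm{poly}(1/\beta)}\,|I|^{O((\beta\delta)^{-1/2+\eta})}.$$
*If $a>0$ or $\delta_0<1/3$, this holds even for equal capacities.*

*Proof of Theorem 1:* (i) Partition $S^*=H\cup R\cup T$ by Lemma 4. Let $Y$ represent $T$ in the iteration for $H$. Then $p(H\cup Y)\ge(1-\delta)v^*$. By Lemma 3, it suffices to show that $H\cup Y$ is nearly feasible.

Take a feasible assignment of $S^*$ and consider only its large items. Leave the items of $H$ in place. Remove those of $T$ and $R$, and regard each vacated position as a *slot* with the weight of its former item. We place the large items of $Y$ in three steps.

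*Step 1.* For each fine class $\tau$, let
$$e_\tau=\max\{0,u_\tau(T)-u_\tau(Y)\}\le\varepsilon u_\tau(T).$$
A knapsack has fewer than $D$ slots. For any set $\Theta$ of fine classes, the $T$-slots of these classes therefore occupy at least $\varepsilon\sum_{\tau\in\Theta}u_\tau(T)\ge\sum_{\tau\in\Theta}e_\tau$ knapsacks. By Hall's theorem, we can mark $e_\tau$ of the $T$-slots of each class $\tau$ so that all marked slots lie in different knapsacks.

Fill every unmarked $T$-slot with an item of $Y$ from the same fine class. Compared with the original assignment, this adds at most $\varepsilon c_i\le\varepsilon$ to knapsack $i$.

*Step 2.* Put as many remaining items as possible into marked slots of their own coarse class. This adds at most $\varepsilon$ per knapsack. Before this step, the number of remaining items in coarse class $t$ minus the number of marked slots in that class is $n_t(Y)-n_t(T)$. So at most $\rho n_t(T)$ items of class $t$ are still unplaced afterwards.

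*Step 3.* In each knapsack that has an $R$-slot, call one heaviest such slot *spare*. At least $A_t(R)/D$ spare slots belong to coarse classes $1,\dots,t$. By Lemma 4, the number of unplaced items in these classes is at most
$$\rho A_t(T)\le A_t(R)/D.$$
Processing the classes in order, we can give each unplaced item its own spare slot of the same or a heavier coarse class. This also adds at most $\varepsilon$ per knapsack.

The large load of each knapsack has grown by at most $3\varepsilon$. By (1), $s(T)\le m$, and $m\ge2$, we have $s(Y)\le s(T)+2\varepsilon m$. Thus $w(H\cup Y)\le w(S^*)+5\varepsilon m$, and $H\cup Y$ is nearly feasible.

(ii) Since $q\le D$, we have $qL\le2\sqrt{qD}$ and $D/L\le\sqrt{qD}$. There are at most $(n+1)^{qL}$ choices of $H$. For each one, Lemma 1 applies with
$$P\le\big(O(qD^2W\log^2n)\big)^{D}\big(O(D\log^2n)\big)^{d}\le2^{O(D\log^2D)}n^{D/L+1}.$$
The bound follows from Lemmas 1 and 3.

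(iii) See Appendix B. ∎

For $\delta<\beta$, take $H=R=\emptyset$ and $\rho=1/(n+1)$. The coarse counts are then exact, so Step 3 is unnecessary. This gives full reward with exponent $O(1/\beta)$, the same order as Theorem 1 gives at $\delta=\beta$. Exchanging items within classes of additive width $\varepsilon$ is an idea also used by Buchem et al. (2021) for load balancing.

## 5 Special Case of bi-GMKP: Equal Capacity Knapsacks

In this section all capacities equal 1. A valuable group that is hard to guess has many near-copies in the instance. If such groups fill more than half of many knapsacks, discarding one of them frees whole knapsacks. Otherwise, there is almost enough room to pack two near-copies of each.

**Lemma 5.** *Let $Z$ be a collection of at most $k$ groups, with repetitions allowed. Suppose $w(Z)\le(1+\varepsilon)m$ and the large items of $Z$ fit into $m-r$ knapsacks. If $u(Y)\le(1+\theta)u(Z)$, where $0\le\theta\le\varepsilon$ and $\lfloor\theta Dm\rfloor\le r$, then $Y$ is nearly feasible.*

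*Proof of Lemma 5:* Put as many large items of $Y$ as possible into positions of items of $Z$ from the same fine class. The overload is at most $\varepsilon$. At most $\lfloor\theta Dm\rfloor$ items remain, and each receives an empty knapsack. Comparing weights class by class and using (1),
$$w(Y)\le(1+\varepsilon)^2w(Z)+2\varepsilon\le(1+\varepsilon)^3m+\varepsilon m\le(1+5\varepsilon)m.\qquad∎$$

**Lemma 6.** *Consider a feasible assignment of large items to unit knapsacks. Let $T$ be a nonempty collection of at most $h$ of the assigned groups. Let $J$ be a set of knapsacks in each of which the items outside $T$ weigh at most $1/2$ in total. After deleting a suitable member of $T$, the items can be reassigned to leave $r=\lfloor|J|/(4hD)\rfloor$ knapsacks empty.*

*Proof of Lemma 6:* Sort $J$ by nonincreasing weight of the heaviest $T$-item, using weight zero if there is none. Let $J_1$ consist of the first $2rhD$ knapsacks and $J_2$ of the last $2r$. These sets are disjoint.

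If some knapsack of $J_1$ has no $T$-item, then $J_2$ has none, and we delete any member of $T$. Otherwise, some member owns a heaviest $T$-item in at least $2rD$ knapsacks of $J_1$. Delete that member. Each position it vacates in this way can hold any $T$-item from $J_2$. There are at most $2rD$ such items, so we move all of them.

Every knapsack of $J_2$ now has load at most $1/2$. Merging them in pairs empties $r$ knapsacks. ∎

Set
$$h=16d^2,\qquad \gamma=\frac1{32hD},\qquad \rho=\frac{\gamma}{8hD^2}.$$

**Definition 2.** Two groups have the same *type* if, in every profile coordinate, their values are both zero or lie in the same interval $[(1+\rho)^j,(1+\rho)^{j+1})$. The *core* contains $2h$ groups of highest reward from each type, or the whole type if it has fewer members.

> **Algorithm 2: Core based approximation algorithm**
>
> **Input:** A bi-GMKP instance with equal capacities and $\beta\in(0,1)$.
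> **Output:** A set of groups and an assignment of their items.
>
> *Group selection:*
> 1. Enumerate every set $X$ consisting of at most $2h$ core groups and at most three further groups.
> 2. For each $X$, apply Lemma 1 to $K\setminus X$, with tolerance $\rho$ for each profile coordinate. List $X$, and list $X\cup Y$ for every $Y$ obtained.
>
> *Item assignment:*
>
> 3. Proceed as in line 3 of Algorithm 1.

**Theorem 2.** *For equal capacities, Algorithm 2* (i) *is a $(2/3,\beta)$-approximation algorithm, and* (ii) *runs in time $2^{\mathrm{poly}(1/\beta)}|I|^{O(1)}$.* (iii) *Under PIH, no $(\alpha,\beta)$-approximation algorithm runs in time $f(\beta)|I|^{O(1)}$ for a fixed $\alpha>2/3$ and equal capacities, or for a fixed $\alpha>0$ and general capacities.*

*Proof of Theorem 2:* (i) We may assume $v^*>0$ and scale the rewards so that $v^*=1$. It suffices to find a listed, nearly feasible set of reward at least $2/3$.

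If $\rho Dm<1$, a representative of $S^*$ for $X=\emptyset$ is nearly feasible by Lemma 5 with $r=0$. We therefore assume $\rho Dm\ge1$.

*Claim.* Suppose $X\subseteq S^*$ is enumerated and every group in $Z\subseteq S^*\setminus X$ has reward at most $y$. Then some listed, nearly feasible set has reward at least $p(X)+p(Z)-\rho-dy$.

To prove this, apply Lemma 2 to $Z$ and the profile coordinates with $\theta=\rho$. Then $p(R^+)\le\rho+dy$. A representative $Y$ of $Z\setminus R^+$ satisfies $u(Y)\le(1+\rho)(1-\rho)u(Z)\le u(Z)$. Hence $u(X\cup Y)\le u(S^*)$, and Lemma 5 applies with $\theta=r=0$. This proves the claim.

Partition $S^*$ into three sets:

- $Q$ contains the groups of reward less than $1/h$.
- $T$ contains the non-core groups with reward in $[1/h,1/3]$.
- $H$ contains the remaining groups.

Then $|T|,|H|\le h$, and at most two members of $H$ lie outside the core. Let $x=p(T)$, and let $y$ be the largest reward in $T\cup Q$, or zero if that set is empty.

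If $y\le1/(4d)$, the claim with $X=H$ and $Z=T\cup Q$ gives reward at least $3/4-\rho\ge2/3$.

Otherwise, $y$ is the reward of some $l_0\in T$. Apply the claim with $X=H\cup\{l_0\}$ and $Z=Q$. Since $\rho+d/h\le1/(8d)<y/2$, it gives reward at least $1-x+y/2$. We are done unless this is below $2/3$. So we may assume
$$2x-y>2/3. \tag{3}$$
Fix a feasible assignment of $S^*$. Let $J$ be the set of knapsacks in which the items of $T$, including small items, weigh more than $1/2$ in total.

*Case 1: $|J|\ge\gamma m$.* Apply Lemma 6 to the large items. After deleting one group $l\in T$, they fit into $m-r$ knapsacks, where
$$r\ge\lfloor\gamma m/(4hD)\rfloor=\lfloor2\rho Dm\rfloor.$$
By Lemma 5, a representative of $S^*\setminus\{l\}$ for $X=\emptyset$ is nearly feasible. Its reward is at least $1-p_l\ge2/3$.

*Case 2: $|J|<\gamma m$.* Keep only $T$ and duplicate each of its groups. A knapsack outside $J$ can hold both copies of its contents. Each knapsack in $J$ needs one additional knapsack. The doubled collection thus fits into $m'$ knapsacks, with $m\le m'\le(1+\gamma)m$.

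Apply Lemma 6 to its large items, using all $m'$ knapsacks and the bound $2h$ on its size. Since $\gamma m\ge1$, deleting one member frees at least $\lfloor4\gamma m\rfloor\ge2\gamma m$ knapsacks. Let $Z$ be the remaining collection. Then $w(Z)\le(1+\varepsilon)m$ and $p(Z)\ge2x-y$. Its large items fit into at most $m-\gamma m\le m-\rho Dm$ knapsacks.

Each member of $Z$ lies outside the core, so its type contains $2h$ core groups of no smaller reward. Replace the members of $Z$ by distinct core groups of their own types. The resulting set $X$ is listed, has $|X|=|Z|\le k$, and satisfies $u(X)\le(1+\rho)u(Z)$. It is nearly feasible by Lemma 5, and its reward exceeds $2/3$ by (3).

(ii) The core has at most $2h\,(O(\rho^{-1}\log n))^d$ members. The number of sets $X$ is therefore at most
$$(n+1)^3\big(O(\rho^{-1}\log n)\big)^{O(dh)}\le2^{O(d^3\log d)}n^{O(1)}.$$
Each use of Lemma 1 has $P\le2^{O(d\log d)}n$. Lemma 3 completes the bound.

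(iii) See Appendix B. ∎

## 6 Concluding Remarks

For $\delta\ge\beta$, the exponent of our general algorithm is the reciprocal of the geometric mean of the two errors, up to a constant. The lower bound mirrors the algorithm. Lemma 4 divides item multiplicities into $L$ scales and guesses $q$ groups at each scale, while the hard instances put $q$ constraints at each of $L$ scales.

The factors depending on $\beta$ are large, and we make no claim about practical performance. Our lower bound under SH also leaves open whether the exponent can be improved by a subpolynomial factor in $1/\beta$.

## References

- Adany, R., Feldman, M., Haramaty, E., Khandekar, R., Schieber, B., Schwartz, R., Shachnai, H., and Tamir, T. (2016). All-or-nothing generalized assignment with application to scheduling advertising campaigns. *ACM Transactions on Algorithms* 12.
- Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995). Derandomized graph products. *Computational Complexity* 5.
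- Bringmann, K., Kulik, A., and Węgrzycki, K. (2026). Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600.
- Brinkop, H., Chen, H., Chen, L., Jansen, K., and Zhang, G. (2026). Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.
- Buchem, M., Rohwedder, L., Vredeveld, T., and Wiese, A. (2021). Additive approximation schemes for load balancing problems. *ICALP*.
- Castillo-Zunino, F., and Keskinocak, P. (2020). Bi-criteria multiple knapsack problem with grouped items. arXiv:2006.00322.
- Chan, T. M. (2018). Approximation schemes for 0-1 knapsack. *SOSA*.
- Chen, L., and Zhang, G. (2018). Packing groups of items into multiple knapsacks. *ACM Transactions on Algorithms* 14.
- Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM* 54.
- Doron-Arad, I., Kulik, A., and Manurangsi, P. (2024). Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146.
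- Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. (2024). Parameterized inapproximability hypothesis under exponential time hypothesis. *STOC*.
- Hochbaum, D. S., and Shmoys, D. B. (1987). Using dual approximation algorithms for scheduling problems: Theoretical and practical results. *Journal of the ACM* 34.
- Jansen, K., Klein, K.-M., and Verschae, J. (2020). Closing the gap for makespan scheduling via sparsification techniques. *Mathematics of Operations Research* 45.
- Kulik, A., Sarpatwar, K., Schieber, B., and Shachnai, H. (2019). Generalized assignment via submodular optimization with reserved capacity. arXiv:1907.01745.
- Lokshtanov, D., Ramanujan, M. S., Saurabh, S., and Zehavi, M. (2020). Parameterized complexity and approximability of directed odd cycle transversal. *SODA*.
- Marx, D. (2010). Can you beat treewidth? *Theory of Computing* 6.
- Stearns, R. E., and Hunt III, H. B. (1990). Power indices and easier hard problems. *Mathematical Systems Theory* 23.

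## Appendix A: Hard Instances

**Definition 3.** An *$(N,\Delta,B)$-system*, where $\Delta,B\ge1$, is a loopless $\Delta$-regular multigraph on $N$ vertices with the following data. Each vertex has at most $2^B$ labels. Each edge $e=vv'$ has maps $\pi_{e,v}$ and $\pi_{e,v'}$ from the labels of its ends to $\{0,\dots,2^B-1\}$.

A partial labelling is *consistent* if the two maps agree on every edge whose ends are both labelled. The *value* of the system is the largest fraction of vertices that can be labelled consistently.

A system that is not regular can be made regular without changing its value. Take two copies, and join each vertex to its twin by enough edges with constant maps.

These systems are the rectangular CSPs of Doron-Arad et al. (2024). We also use their encoding of an equality by two complementary inequalities. Two further obstacles arise here. Knapsacks enforce only prefix inequalities, and every coefficient must be written out as that many items.

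**Lemma 7.** *Consider an $(N,\Delta,B)$-system, an integer $1\le q\le\Delta N/2$, and $0<\beta<q/(60\Delta^2N^2)$. In time $2^{O(B)+\mathrm{poly}(\Delta N)}$ one can build an instance $I$ with unit rewards and an instance $I^=$ with unit capacities such that:*

(a) *If the system has value 1, then $v^*(I)\ge N$ and $v^*(I^=)\ge3N$.*

(b) *If a set $S$ can be assigned in $I$ with overload at most $\beta$, the value is at least $1-2q\Delta(1-|S|/N)$. When $q=1$, it is also at least $|S|/(2N)$.*

(c) *A solution of $I^=$ with overload at most $\beta$ and reward $2N+x$, where $x>0$, yields such a set $S$ with $|S|=x$.*

*Proof of Lemma 7:* Let $E=\Delta N/2$. Partition the edges into $L=\lceil E/q\rceil$ nonempty blocks of at most $q$ edges. Put $W=2^{\lceil B/L\rceil}$, so each value of a map $\pi$ has $L$ digits in base $W$.

*Vectors.* A block with $g$ edges has $r=g(2L+2)$ coordinates, with $2L+2$ belonging to each edge. Order the two ends of every edge. A labelled first end whose map value has digits $x_1,\dots,x_L$ receives the vector
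$$z=(1,0,\ x_1,\dots,x_L,\ W-1-x_1,\dots,W-1-x_L).$$
A labelled second end with digits $y_1,\dots,y_L$ receives
$$z=(0,1,\ W-1-y_1,\dots,W-1-y_L,\ y_1,\dots,y_L).$$
These entries occupy the coordinates of that edge, and all other entries are zero. The budget vector $b$ equals $(1,1,W-1,\dots,W-1)$ on each edge. Set $z_0=b_0=0$.

*Levels.* Give each block levels $0,\dots,r$. List the blocks consecutively and append one final level. There are at most $L+E(2L+2)+1\le6EL$ levels. At the $t$-th level overall, item weights and knapsack capacities both equal
$$0.45-\frac{t}{120EL}\in[0.4,0.45).$$
Since $L\le2E/q$, the gap between consecutive levels exceeds $\beta$, and $\beta<1/120$.

*The instance $I$.* There is one group of reward 1 for each pair of a vertex and one of its labels. Process the blocks in order. For the current block, let $\lambda$ be one plus twice the number of knapsacks created so far.

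- Create $2g\lambda$ knapsacks at level 0 and $\lambda(2gW+b_i-b_{i-1})$ at each level $i\ge1$.
- For each labelled end in the block, with vector $z$, give its group $\lambda$ items at level 0 and $\lambda(W+z_i-z_{i-1})$ at each level $i\ge1$.

These numbers are positive because all entries of $z$ and $b$ lie in $[0,W-1]$. Let $m_0$ be the number of knapsacks after the last block, and put $\lambda^*=2m_0+1$. At the final level, create $N\lambda^*$ knapsacks and give every group $\lambda^*$ items.

Each block multiplies $\lambda$ by at most $\mathrm{poly}(E)\,W$, and $W^L\le2^{B+L}$. This proves the bound on size and construction time.

*The instance $I^=$.* Keep these groups and raise every capacity to 1. Add a *blocking group* of reward $2N$, with one item of weight $1-c_i$ for each knapsack $i$ of $I$.

(a) Select the groups of a consistent full labelling. In each block their vectors sum to $b$. Every level then has exactly as many selected items as knapsacks, so the selection is feasible in $I$. In $I^=$, the blocking group fits alongside it.

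(b) With overload at most $\beta$, each knapsack of $I$ holds at most one item. That item belongs to the knapsack's level or a later one.

Suppose $S$ supplies $c$ labelled ends to a block. Its items at levels $0,\dots,i$ of this block must use knapsacks at those levels or in earlier blocks. Earlier blocks have fewer than $\lambda$ knapsacks in total. Dividing by $\lambda$ and using integrality gives
$$c(1+iW)+\sum z_i\le2g(1+iW)+b_i, \tag{4}$$
where the sum runs over these $c$ labelled ends.

Taking $i=0$ gives $c\le2g$. Call the block *full* if $c=2g$. In a full block, (4) gives $\sum z\le b$. The first two coordinates of each edge show that every end occurs at most once, and hence exactly once. The other coordinates show that the two ends of each edge have the same digits.

Summed over all blocks, $2g-c$ equals $\Delta(N-|S|)$. At most this many blocks are not full, and they touch at most $2q\Delta(N-|S|)$ vertices. Every other vertex has exactly one selected label, and these labels are consistent. This proves the first bound.

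When $q=1$, the inequality $c\le2$ permits at most two selected labels per vertex. An edge with a selected label at both ends forms a full block. Keeping one label at each selected vertex thus gives a consistent labelling of at least $|S|/2$ vertices.

(c) Without the blocking group, each knapsack holds at most two items. Counting final-level items gives $|S|\lambda^*\le2(N\lambda^*+m_0)<(2N+1)\lambda^*$, so the reward is at most $2N$.

A solution of larger reward therefore contains the blocking group. Its items weigh more than $0.55$, so there is exactly one in each knapsack. The remaining capacities are exactly those of $I$. ∎

## Appendix B: Tightness of the Guarantees

We first enlarge the gap in value, using a sparse graph product in the manner of Alon et al. (1995).

**Lemma 8.** *Fix $\gamma,\xi\in(0,1)$. In time $2^{O(B)+\mathrm{poly}(\Delta N)}$, an $(N,\Delta,B)$-system can be transformed into a $(2N,O(\Delta),O(B))$-system so that value 1 is preserved and value at most $1-\gamma$ becomes less than $\xi$.*

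*Proof of Lemma 8:* Choose a constant $t$ with $4(1-\gamma)^{t\xi}<1$. Take independent random permutations $\sigma_1,\dots,\sigma_t$ of the vertices. For fixed sets $J,U$ with $|J|\ge\xi N$ and $|U|\le(1-\gamma)N$, the probability that $\bigcup_i\sigma_i(J)\subseteq U$ is at most $(1-\gamma)^{t\xi N}$. There are at most $4^N$ pairs $(J,U)$, so some choice of permutations avoids all these events. Find one by exhaustive search.

The new vertex $v$ stands for the tuple $(\sigma_1(v),\dots,\sigma_t(v))$. Its labels are the consistent labellings of the vertices in that tuple. Between distinct new vertices, add an edge for each shared old vertex, requiring equal labels on it. Also add a copy of each old edge joining the two tuples. The degree is at most $t^2(\Delta+1)$.

A consistent full labelling of the old system gives one of the new system. Conversely, a consistent labelling of a set $J$ of new vertices gives one of $\bigcup_i\sigma_i(J)$. If $|J|\ge\xi N$, that union has more than $(1-\gamma)N$ vertices. Finally, make the system regular. ∎

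For SH we use the quasi-linear PCP theorem of Dinur (2007), together with the degree reduction in that paper. They give a polynomial-time map from 3-SAT instances of length $\nu$ to 2-CSPs with constant alphabet, bounded degree, and $\mu\le\nu\log^{O(1)}\nu$ constraints. Satisfiable formulas give satisfiable CSPs. For an unsatisfiable formula, every assignment violates at least $\gamma_0\mu$ constraints, where $\gamma_0>0$ is absolute. We may assume that no variable is isolated and, by taking disjoint copies, that $\mu\ge\nu$.

We compress this CSP by routing its constraints through a small graph, an approach going back to Marx (2010).

**Lemma 9.** *For every fixed integer $h\ge1$ there is $\gamma>0$ with the following property. Given a 3-SAT instance of length $\nu$ and $N=\ell^h\le\nu^{1/3}$ with $\ell\ge2$, one can build an $(N,h(\ell-1),B)$-system with $B\le\nu\log^{O(1)}\nu/N$ in time $2^{O(B)}\nu^{O(1)}$. Its value is 1 if the formula is satisfiable and at most $1-\gamma$ otherwise.*

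*Proof of Lemma 9:* The vertices are $\{1,\dots,\ell\}^h$, and two are adjacent when they differ in exactly one coordinate. Give each CSP variable a *home* vertex. A constraint on $(x,y)$ has a walk $v_0,\dots,v_h$, where $v_j$ takes its first $j$ coordinates from the home of $y$ and the rest from the home of $x$. Let $X_v$ count all visits to $v$, including repeated visits.

Choose the homes independently and uniformly. Then $\mathbb E X_v=(h+1)\mu/N$. Each walk is independent of all but $O(1)$ others, so $\sum_v(X_v-\mathbb EX_v)^2$ has expectation $O(N\mu)$. Each term in the expansion of this sum depends on at most four homes. The method of conditional expectations therefore finds, in polynomial time, homes for which the sum is $O(N\mu)$. Since $N^3\le\mu$, every $X_v$ is then $O(\mu/N)$.

A label of $v$ gives a symbol to every variable with home $v$ and to every visit to $v$. For the walk of a constraint on $(x,y)$, we require:

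- the symbol of the first visit equals that of $x$;
- consecutive visits have equal symbols;
- the symbol of the last visit and that of $y$ satisfy the constraint.

Requirements within one vertex restrict its labels. The others are equalities across edges and define the maps $\pi$. Thus $B=O(\mu/N)$ suffices.

A satisfying assignment gives value 1. Conversely, suppose a consistent labelling omits fewer than $\gamma N$ vertices. Give each variable its symbol if its home is labelled, and an arbitrary symbol otherwise. Only constraints whose walks meet an omitted vertex can be violated. There are $O(\gamma\mu)$ of these, which is less than $\gamma_0\mu$ for a sufficiently small constant $\gamma$. ∎

*Proof of Theorem 1(iii):* Suppose such an algorithm exists. We may assume $\eta<1/2$. Fix an integer $h\ge2/\eta$, with $h>1/a$ if $a>0$. Apply Lemma 9 with $N=\Theta(\nu^c)$, where $c>0$ is a small constant chosen below. Then $\Delta=\Theta(N^{1/h})$. We may take $\nu$ sufficiently large.

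We run the algorithm on an instance from Lemma 7. We accept if its reward is at least $(1-\delta)N$ in $I$, or at least $3(1-\delta)N$ in $I^=$. Satisfiable formulas are accepted by Lemma 7(a). If $\delta<1/3$, acceptance in $I^=$ yields a set $S$ with $|S|\ge(1-3\delta)N$, by Lemma 7(c).

*Case $a=0$.* For general capacities, use $I$ and put $\xi=(1-\delta_0)/2$. For equal capacities and $\delta_0<1/3$, use $I^=$ and put $\xi=(1-3\delta_0)/2$. First apply Lemma 8, which changes $N,\Delta,B$ by constant factors. Then apply Lemma 7 with $q=1$ and a sufficiently small $\beta=\Theta(N^{-2-2/h})$. By Lemma 7(b), acceptance implies value at least $\xi$, so the formula is satisfiable.

*Case $a>0$.* It suffices to treat $I^=$. Choose $\beta$ so that $\beta\delta=\Theta(N^{-2-4/h})$. Since $a\le1$, we have $\beta=O(N^{-1-2/h})$ and $\delta=O(N^{-a})$. In particular, $\Delta\delta\to0$. Set
$$q=\min\{\Delta N/2,\ \lfloor\gamma/(7\Delta\delta)\rfloor\}\ge1.$$
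Both $\beta\Delta N$ and $\beta\delta\Delta^3N^2$ tend to zero, so $\beta<q/(60\Delta^2N^2)$. By Lemma 7(b), acceptance implies value at least $1-6q\Delta\delta>1-\gamma$. Again the formula is satisfiable.

In both cases $1/\beta=N^{O(1)}$, and the exponent of the algorithm is
$$O\big(N^{(1+2/h)(1-2\eta)}\big)=O(N^{1-\eta}).$$
The logarithm of the total running time is therefore at most
$$N^{O(1)}+O(N^{1-\eta}B)\le N^{O(1)}+\nu N^{-\eta}\log^{O(1)}\nu.$$
The exponent in $N^{O(1)}$ does not depend on $c$. For sufficiently small $c$, the bound is $O(\nu^{1-c\eta/2})$, contradicting SH. ∎

*Proof of Theorem 2(iii):* We may assume $\alpha<1$. Take a 2-CSP as in PIH, with $\kappa$ variables and alphabet $\Sigma$. Form a system whose vertices are the constraints and whose labels are their satisfying pairs. Join constraints that share a variable by an edge requiring agreement on that variable, and make the system regular.

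Then $N$ and $\Delta$ are polynomial in $\kappa$, and $B=O(\log|\Sigma|)$. The value is 1 in the satisfiable case and at most $1-\gamma$ in the other case.

Apply Lemma 8 with $\xi=\alpha/2$ for general capacities, or $\xi=(3\alpha-2)/2$ for equal capacities. Apply Lemma 7 to the resulting system, with $q=1$ and $\beta=1/(61\Delta^2N^2)$. Both $1/\beta$ and $N$ are polynomial in $\kappa$, and the instance has size $2^{\mathrm{poly}(\kappa)}|\Sigma|^{O(1)}$.

In the satisfiable case, an $(\alpha,\beta)$-approximation returns reward at least $\alpha N$ in $I$, or at least $3\alpha N$ in $I^=$. By Lemma 7(b) and (c), such a reward implies value at least $\xi$, so it cannot occur in the other case. Running time $f(\beta)|I|^{O(1)}$ would therefore contradict PIH. ∎
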